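# Convergence Rates of Gradient Descent for ReLU Networks via a Multi-Step Descent Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Mu and Klabjan (2026) proved that gradient descent on an $L$-layer feedforward network with Lipschitz smooth activations drives the minimum squared gradient norm to zero at rate $O(1/T^{1/L})$. They left ReLU networks open. We extend their theorem to activations with finitely many kinks, for every width, depth, initialization and dataset. The algorithm is plain gradient descent, stationarity is measured in the sense of Goldstein, and the iterates are not assumed bounded. For every Lipschitz smooth loss we obtain the rate $O(1/T^{\mu})$ for all $\mu<1/(2L)$, and our bound reduces to $O(1/T^{1/L})$ when there are no kinks. For piecewise polynomial problems, such as ReLU networks with mean squared error, we obtain every $\mu<1/(L+1)$. The exponents depend only on the depth, although the constants are not explicit. The main tool is a descent lemma which shows that the errors made by crossing kinks for $K$ steps accumulate more slowly than any power of $K$.

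## 1 Introduction

Convergence proofs for gradient descent usually start from the fact that a short enough step decreases the loss. For neural networks this is delicate for two reasons. The curvature grows with the parameter norm, and for the ReLU activation the loss is not differentiable.

Mu and Klabjan (2026) resolve the first difficulty. For Lipschitz smooth activations, they bound the curvature by a polynomial of degree $2L-2$ in the parameter norm. They deduce the rate $O(1/T^{1/L})$ with no condition on the width, initialization or data. Their argument needs a continuous gradient, and they list ReLU networks as an open problem.

Nonsmooth optimization offers two partial answers to the second difficulty. One can change the algorithm by adding randomization, momentum or an inner search. Alternatively, one can keep the algorithm and use the tame geometry of the loss. This gives asymptotic convergence, or rates whose exponents worsen with the complexity of the nonsmooth set. To our knowledge, no rate with an exponent depending only on the depth was known for plain gradient descent on general ReLU networks.

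The obstacle is that a step across a kink can increase the loss by an amount proportional to the learning rate, and this can happen in a constant fraction of the steps. We show that these increases almost entirely cancel. If one step violates the descent inequality by at most $B$, then $K$ steps violate it by $O(BK^\beta)$ for every $\beta>0$. The constant does not depend on the angles at which the kinks meet. This uniformity matters for deep networks, where the angles change during training and may degenerate.

Our results are as follows.

- We prove a multi-step descent lemma for piecewise polynomial functions, uniform in their coefficients (Lemma 4.3).
- For activations with kinks of total size $\kappa$, gradient descent reaches $O(\varepsilon)$-stationarity within $O(\varepsilon^{-2L}(1+\kappa^2\varepsilon^{-2L})^{1+\alpha})$ steps, for every $\alpha>0$ (Theorem 4.5). The case $\kappa=0$ is the rate of Mu and Klabjan.
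- For piecewise polynomial activations and losses, $O((\delta^{-1}\varepsilon^{-2L-1})^{1+\alpha})$ steps suffice at any Goldstein radius $\delta$ (Theorem 4.6). At $\delta=\varepsilon$, ReLU costs essentially one extra layer in the exponent.

## 2 Related Work

**Smooth networks.** Wang (2026) derives a polynomial smoothness condition for neural networks and proves asymptotic convergence under overparametrization. Wang, Liu and Lui (2026) obtain $O(1/\sqrt T)$ for low-rank adaptation. For objectives with Lipschitz gradient and Hessian, He and Jiang (2026) and Liu, Zeng and Zhang (2026) accelerate gradient descent through its step sizes alone. None of these results allows kinks.

**Comparison with Mu and Klabjan (2026).** We keep their architecture and their assumption on the loss, and we drop the differentiability of the activations. Lemma 4.1 is a piecewise version of their smoothness estimates, and we follow them in using the decrease of the loss to control the parameter norm. Their one-step descent lemma fails at a kink, and replacing it is our main task. Our learning rate is constant and depends on the horizon, whereas theirs adapts to the current iterate.

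**Goldstein stationarity.** Zhang et al. (2020) initiated the complexity theory of the stationarity notion of Goldstein (1977). For $G$-Lipschitz objectives, Cutkosky, Mehta and Orabona (2023) attain $O(G^2\delta^{-1}\varepsilon^{-3})$ with a randomized momentum-type method. This is the optimal dimension-free bound (Kornowski, 2026). In our setting the relevant value is $G\asymp\varepsilon^{1-L}$, so Theorem 4.6 nearly attains the same exponents with neither randomness nor momentum. Our constants are not dimension-free.

**The subgradient method on tame functions.** Davis et al. (2020) and Bolte and Pauwels (2021) prove asymptotic convergence when the iterates are bounded. The closest quantitative works are Lai and Song (2025) and Chzhen and Schechtman (2026), both of which use Lipschitz stratifications. The first bounds the diameter of subgradient sequences. The second obtains rates for semialgebraic functions, measured by Riemannian gradients on nearby strata, with exponents that depend on the number of dimensions present in the stratification. Our exponents do not depend on the stratification, and Theorem 4.5 needs no semialgebraicity.

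**Products of projections.** Kirchheim, Kopecká and Müller (2011) bound the displacement of a sequence of orthogonal projections independently of the angles between the subspaces. Their result motivated Lemma 4.3, and we borrow the idea of testing a trajectory against a Lipschitz field tangent to all the subspaces. We combine it with the bisection estimate of Young (1936).

## 3 Setup

All norms are Euclidean or Frobenius. The training set is $\{(x_i,y_i)\}_{i=1}^n$, with $\|x_i\|\le c_x$. The weights $w_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, with $d_L=1$ and $L\ge2$, are collected in a vector $W\in\mathbb R^D$. For an input $h_0=x_i$ we define
$$
z_\ell=w_\ell h_{\ell-1},\qquad h_\ell=\sigma_\ell(z_\ell),\qquad F_i(W)=h_L,\qquad \mathcal L(W)=\frac1n\sum_{i=1}^nJ_i(F_i(W)).
$$

**Assumption 3.1.** Each activation has the form
$$
\sigma_\ell(u)=s_\ell(u)+\sum_{k=1}^q\gamma_{\ell k}\max\{u-b_{\ell k},0\},\qquad \sum_{k=1}^q|\gamma_{\ell k}|\le\kappa .
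$$
Every *branch* $\varphi(u)=s_\ell(u)+\sum_{k\in I}\gamma_{\ell k}(u-b_{\ell k})$, with $I\subseteq\{1,\dots,q\}$, is differentiable. It satisfies $|\varphi(0)|\le c$ and $|\varphi'|\le c$, and $\varphi'$ is $c$-Lipschitz.

For $\kappa=0$ this is the assumption of Mu and Klabjan. For $\kappa>0$ it also covers ReLU, leaky ReLU, ReLU6, hard tanh, hard swish and SELU.

**Assumption 3.2.** Each $J_i$ is nonnegative and has a $c_J$-Lipschitz derivative.

A *pattern* $S$ assigns a branch to every neuron for every sample. Substituting these branches gives differentiable functions $F_i^S$ and $\mathcal L^S$. The pattern is *active* at $W$ if each of its sets $I$ contains all kinks strictly below the corresponding preactivation and none strictly above it. In that case $\mathcal L^S(W)=\mathcal L(W)$. Let
$$
\mathcal G(W)=\operatorname{conv}\{\nabla\mathcal L^S(W):S\text{ is active at }W\}.
$$
Backpropagation returns an element of $\mathcal G(W)$, whichever slope in $[0,1]$ it assigns to $\max\{\cdot,0\}$ at zero, because its output is multi-affine in those slopes. We study gradient descent,
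$$
W_{t+1}=W_t-\eta g_t,\qquad g_t\in\mathcal G(W_t). \tag{1}
$$

As the function $|u|$ shows, individual gradients need not become small near a minimizer at a kink. Following Goldstein, we measure stationarity by
$$
\|\nabla\mathcal L(W)\|_\delta=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|W'-W\|\le\delta}\mathcal G(W')\Big). \tag{2}
$$

Fix bounds $R_0\ge\|W_0\|$ and $\Delta\ge\mathcal L(W_0)+1$. Unless stated otherwise, constants may depend on $L$, the widths, $n,q,c,c_J,c_x,R_0,\Delta$, and the exponents $\alpha,\beta$ below. They have no other dependence on the data or the initialization.

## 4 Analyses

We begin with bounds on the smooth pieces of the loss. Proofs are in Appendix B.

**Lemma 4.1.** There is a constant $C_1\ge1$ with the following property. Let $R\ge1$ and $\Lambda=R^{L-1}$. Suppose $\|U\|\le R-1$ and $\mathcal L(U)\le\Delta$, and let $\mathcal N$ be the ball of radius $1/\Lambda$ around $U$. If $S$ is active at $W\in\mathcal N$, then on $\mathcal N$ the gradient $\nabla\mathcal L^S$ is bounded by $C_1\Lambda$ and is $C_1\Lambda^2$-Lipschitz. If in addition $S'$ is active at $W'\in\mathcal N$, then
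$$
\|\nabla\mathcal L^S(W)-\nabla\mathcal L^{S'}(W')\|\le C_1\big(\Lambda^2\|W-W'\|+\kappa\Lambda\big). \tag{3}
$$

The term $\kappa\Lambda$ does not shrink with the step, so the iterates may zigzag. To extract their net motion, we pair the steps with vector fields that are tangent to the graphs of all pieces at once. We need enough such fields even when the pieces degenerate along a sequence.

Fix a nonprincipal ultrafilter on $\mathbb N$, and write $\lim_j$ for the limit along it, so that every bounded sequence has a limit. Statements about the index $j$ are understood to hold on a set in the ultrafilter.

Let $\mathbb B$ be the closed ball of radius $4$ in $\mathbb R^{D+1}$. For each $j$, let $f_1^j,\dots,f_N^j$ be polynomials of degree at most $p$ on $\mathbb R^D$, and put $P_i^j(X,Y)=f_i^j(X)-Y$. A sequence of fields $\psi^j:\mathbb B\to\mathbb R^{D+1}$ is *admissible* if, for some $\lambda$ independent of $j$, each field is bounded by $\lambda$, is $\lambda$-Lipschitz, and satisfies
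$$
|\langle\nabla P_i^j,\psi^j\rangle|\le\lambda|P_i^j|\qquad(i=1,\dots,N). \tag{4}
$$
Let $V(Z)$ be the linear space of all limits $\lim_j\psi^j(Z)$ of admissible sequences. A *tangent direction* of a set $M$ at $Z\in M$ is a limit of $(Z_k-Z)/\|Z_k-Z\|$, where $Z_k\in M\setminus\{Z\}$ and $Z_k\to Z$.

**Lemma 4.2.** The ball $\mathbb B$ is a finite union of sets $M$ such that, for each $Z\in M$, every tangent direction of $M$ at $Z$ belongs to $V(Z)$.

This gives the multi-step descent lemma. For points $X_t\in\mathbb R^D$, values $Y_t\in\mathbb R$ and a learning rate $\eta$, define
$$
E(s,t)=Y_t-Y_s+\frac{\|X_t-X_s\|^2}{2\eta(t-s)}\qquad(s<t).
$$
For gradient descent on a smooth function with a small learning rate, $E(s,t)\le0$.

**Lemma 4.3.** For all $D,N,p$ and $\beta\in(0,1)$ there is a constant $C_2=C_2(D,N,p,\beta)$ with the following property. Let $f_1,\dots,f_N$ be polynomials of degree at most $p$ on $\mathbb R^D$, and let $\eta>0$ and $B\ge0$. Suppose that, for $t=0,\dots,K-1$,
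$$
X_{t+1}=X_t-\eta(a_t+e_t),\qquad a_t\in\operatorname{conv}\{\nabla f_i(X_t):|f_i(X_t)-Y_t|\le B\},
$$
$$
K\eta\|e_t\|^2\le B,\qquad E(t,t+1)\le B .
$$
Then $E(s,t)\le C_2B(t-s)^\beta$ for all $0\le s<t\le K$. Consequently, if $\rho$ is the diameter of $\{X_0,\dots,X_K\}$, then
$$
Y_K-Y_0+\frac{\rho^2}{2K\eta}\le3C_2BK^\beta . \tag{5}
$$

Summing the one-step bounds would give only $E(s,t)\le B(t-s)$. Since $C_2$ does not depend on the coefficients of the $f_i$, we can apply the lemma to the linearizations of the pieces $\mathcal L^S$ at any point.

**Lemma 4.4.** Let $\beta\in(0,1)$. There are constants $c_*>0$, $K_0$ and $C_3$ with the following property. Let $\Lambda=R^{L-1}$ and $a=\eta\Lambda^2$, and suppose that
$$
\|W_s\|\le R-1,\qquad\mathcal L(W_s)\le\Delta,\qquad K\ge K_0,\qquad aK^{1+\beta}\le c_*.
$$
If $\rho$ is the diameter of $\{W_s,\dots,W_{s+K}\}$, then
$$
\mathcal L(W_{s+K})-\mathcal L(W_s)\le-\frac{\rho^2}{4K\eta}+C_3\kappa^2aK^\beta .
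$$

The average of the gradients in such a block has norm at most $\rho/(K\eta)$, so a block of small diameter certifies stationarity. Summing over blocks produces such a block and also controls the parameter norm. This leads to our main results.

**Theorem 4.5.** Suppose Assumptions 3.1 and 3.2 hold, and let $\alpha>0$. There is a constant $C$ such that, for all $\varepsilon\in(0,1]$ and
$$
T\ge C\,\varepsilon^{-2L}\big(1+\kappa^2\varepsilon^{-2L}\big)^{1+\alpha},
$$
gradient descent (1) with $\eta=1/(T\varepsilon^2)$ satisfies
$$
\min_{t<T}\|\nabla\mathcal L(W_t)\|_\delta^2\le8\Delta\varepsilon^2,\qquad\text{where }\delta=\varepsilon^{2L-1}.
$$
If $\kappa=0$, then also $\min_{t<T}\|\nabla\mathcal L(W_t)\|^2\le32\Delta\varepsilon^2$.

When the pieces are polynomials, no linearization is needed, and Lemma 4.3 applies to the whole trajectory. This covers ReLU and leaky ReLU networks with mean squared error, Huber loss or squared hinge loss.

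**Theorem 4.6.** Suppose in addition that all $\sigma_\ell$ and $J_i$ are piecewise polynomial with finitely many pieces, and let $\alpha>0$. There is a constant $C$, which also depends on the number and degrees of the pieces, such that for all $\varepsilon,\delta\in(0,1]$ and
$$
T\ge C\big(\delta^{-1}\varepsilon^{-2L-1}\big)^{1+\alpha},
$$
gradient descent (1) with $\eta=1/(T\varepsilon^2)$ satisfies
$$
\min_{t<T}\|\nabla\mathcal L(W_t)\|_\delta^2\le4\Delta\varepsilon^2 .
$$

Taking $\varepsilon^2=T^{-\mu}$ and $\alpha$ small gives the following rates.

**Corollary 4.7.** Let $0<\mu<1/(2L)$ in the setting of Theorem 4.5, or $0<\mu<1/(L+1)$ in the setting of Theorem 4.6. With $\eta=T^{\mu-1}$ and $\delta=T^{-\mu/2}$, for all sufficiently large $T$,
$$
\min_{t<T}\|\nabla\mathcal L(W_t)\|_\delta^2\le\frac{8\Delta}{T^\mu}.
$$

For $\kappa=0$, the choice $\varepsilon^2=(C/T)^{1/L}$ in Theorem 4.5 gives $\min_{t<T}\|\nabla\mathcal L(W_t)\|^2=O(1/T^{1/L})$.

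The set $\mathcal G(W)$ contains the Clarke subdifferential $\partial\mathcal L(W)$ and can be larger at exceptional points. The last lemma shows that the results also hold for the usual Goldstein subdifferential.

**Lemma 4.8.** Theorems 4.5 and 4.6 remain true with $\partial\mathcal L$ in place of $\mathcal G$ in (2), for almost every $W_0$. If each $g_t$ is a Clarke subgradient, this holds for every $W_0$.

## 5 Conclusion

Plain gradient descent converges at a polynomial rate on feedforward networks with nonsmooth activations, with an exponent determined by the depth alone. For ReLU networks with mean squared error, the exponent can be taken arbitrarily close to $1/(L+1)$, compared with $1/L$ for smooth networks. The proof replaces descent at every step by descent over blocks of steps.

## Appendix A. Additional Discussion

The constant $C_2$ comes from a compactness argument and depends on the number of patterns, which is exponential in the numbers of samples and neurons. Hence the threshold on $T$ in Corollary 4.7 is not explicit, although the learning rate and the leading constant are. In contrast, the constants of Mu and Klabjan for smooth networks are polynomial in the width.

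We do not know whether the exponents $1/(2L)$ and $1/(L+1)$ are optimal. Binary cross-entropy is covered by Theorem 4.5 but not by Theorem 4.6.

## Appendix B. Proofs

### B.1 Helper Lemmas

The two results in this subsection are needed only for Lemma 4.2 with $p>1$, and hence only for Theorem 4.6.

The first is known. It combines the existence of Lipschitz stratifications with constants uniform in a family (Halupczok and Yin, 2018) with the extension property of Lipschitz stratifications (Mostowski, 1985; Parusiński, 1994).

**Theorem B.1.** Consider a semialgebraic family of compact subsets $A$ of a fixed ball in $\mathbb R^m$. There are a constant $C$ and semialgebraic families of closed sets
$$
\emptyset=A^{-1}\subseteq A^0\subseteq\dots\subseteq A^m=A
$$
such that the following holds for every member $A$. Each stratum $A^k\setminus A^{k-1}$ is empty or a $k$-dimensional $C^1$ submanifold. If $A'$ is compact and $A^{k-1}\subseteq A'\subseteq A^k$, then every vector field on $A'$ that is tangent to the strata, bounded by $\lambda$ and $\lambda$-Lipschitz extends to a $C\lambda$-Lipschitz field on $A$ tangent to the strata.

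We also use the standard fact that the members of a semialgebraic family have a uniformly bounded number of connected components.

**Lemma B.2.** Let $P$ be a nonconstant polynomial of degree at most $p$ on $\mathbb C^m$, with $P(0)\ne0$, whose differential $dP$ does not vanish on its zero set. Suppose $v\in\mathbb C^m$ satisfies
$$
|dP(\zeta)v|\le\lambda\|\zeta\|\,\|dP(\zeta)\|
$$
at every zero $\zeta$ of $P$. Then $|dP(0)v|\le C(m,p)\,\lambda\,|P(0)|$.

*Proof.* Apply Sard's theorem to the map sending a zero of $P$ to the complex line that it spans. For $u$ in an open set of full measure, $t\mapsto P(tu)$ then has $\deg P$ simple nonzero roots $t_k(u)$, which are locally holomorphic in $u$. Put $\zeta_k=t_ku$.

The leading coefficient of $t\mapsto P(sv+tu)$ does not depend on $s$. Therefore $P(sv)$ is a constant multiple of the product of its roots. Implicit differentiation at $s=0$ gives
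$$
\frac{|dP(0)v|}{|P(0)|}=\Big|\sum_k\frac{dP(\zeta_k)v}{t_k\,dP(\zeta_k)u}\Big|\le\lambda\|u\|\sum_k\frac{\|dP(\zeta_k)\|}{|dP(\zeta_k)u|}.
$$
Differentiating $P(t_k(u)u)=0$ shows that the $k$th term of the last sum equals $\|d\log t_k(u)\|$. By the Cauchy–Riemann equations, this is $\|\nabla\arg t_k(u)\|$.

It now suffices to bound the integral of $\sum_k\|\nabla\arg t_k\|$ over the unit cube of $\mathbb R^{2m}$. Fix a coordinate segment $u(s)$ and a complex number $\omega$ with $|\omega|=1$. Consider the pairs $(s,t_k)$ with $t_k/|t_k|=\omega$ and $\partial_s\arg t_k\ne0$. They are isolated points of the semialgebraic set
$$
\{(s,t):P(tu(s))=0,\ t=|t|\omega\},
$$
so there are at most $C'(m,p)$ of them. The area formula gives $\int\sum_k|\partial_s\arg t_k|\,ds\le2\pi C'$. Fubini's theorem, applied in each of the $2m$ coordinate directions, finishes the proof. $\square$

### B.2 Proof of Lemma 4.1

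Write $\lesssim$ for inequality up to a constant, and let $\|W\|,\|W'\|\le R$. Primes denote quantities evaluated at $W'$. Both for the true network and for any fixed pattern,
$$
\|h_\ell\|\le c\sqrt{d_\ell}+cR\|h_{\ell-1}\|,\qquad
\|z_\ell-z'_\ell\|\le\|W-W'\|\,\|h_{\ell-1}\|+cR\|z_{\ell-1}-z'_{\ell-1}\|,
$$
where the last term is absent for $\ell=1$. Hence $\|h_\ell\|\lesssim R^\ell$ and $\|z_\ell-z_\ell'\|\lesssim R^{\ell-1}\|W-W'\|$. In particular, $F_i$ and $F_i^S$ are $O(\Lambda)$-Lipschitz on this ball.

The $\ell$th block of $\nabla F_i^S$ is
$$
\Sigma_\ell\, w_{\ell+1}^\top\Sigma_{\ell+1}\cdots w_L^\top\Sigma_L\,h_{\ell-1}^\top,
$$
where $\Sigma_k$ is the diagonal matrix of branch slopes in layer $k$. Its norm is $\lesssim\Lambda$. For a fixed pattern, the operator norm of $\Sigma_k-\Sigma_k'$ is at most $c\|z_k-z'_k\|$. For patterns $S,S'$ active at $W,W'$, it is at most $c\|z_k-z_k'\|+\kappa$. Changing one factor at a time gives
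$$
\|\nabla F_i^S(W)-\nabla F_i^{S}(W')\|\lesssim\Lambda^2\|W-W'\|
$$
in the first case, and
$$
\|\nabla F_i^S(W)-\nabla F_i^{S'}(W')\|\lesssim\Lambda^2\|W-W'\|+\kappa\Lambda
$$
in the second.

If $S$ is active somewhere in $\mathcal N$, then $|F_i^S-F_i(U)|\lesssim1$ on $\mathcal N$. Assumption 3.2 implies $|J_i'|^2\le2c_JJ_i$, so on $\mathcal N$,
$$
\frac1n\sum_i|J_i'(F_i^S)|\le\sqrt{2c_J\Delta}+O(1).
$$
All claims now follow from $\nabla\mathcal L^S=\frac1n\sum_iJ_i'(F_i^S)\nabla F_i^S$ and the Lipschitz continuity of $J_i'$. $\square$

### B.3 Proof of Lemma 4.2

**The case $p=1$.** We prove the statement on all of $\mathbb R^m$, for any fixed number of arbitrary affine functions $P_i^j$, by induction on $m$. The case $m=0$ is trivial.

Constant functions impose no condition in (4). For a nonconstant affine $P$, every $\lambda$-Lipschitz field tangent to $\{P=0\}$ satisfies (4), because $|P(Z)|=\|\nabla P\|\operatorname{dist}(Z,\{P=0\})$.

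The unit normals of the hyperplanes have limits. Choose orthonormal coordinates whose last axis is orthogonal to none of these limits. The hyperplanes are then graphs of affine functions $\varphi_i^j$ on $\mathbb R^{m-1}$, with slopes at most some $H$ independent of $j$. Apply the induction hypothesis to the differences $\varphi_i^j-\varphi_k^j$, obtaining sets $M'$ and spaces $V'$.

Let $\chi^j$ be admissible for these differences, with constant $\lambda$. Omitting $j$, define a scalar function on the union of the graphs by
$$
b(\xi,\varphi_i(\xi))=\langle\nabla\varphi_i,\chi(\xi)\rangle .
$$
It is well defined and $(1+2H)\lambda$-Lipschitz, since
$$
\begin{aligned}
|\langle\nabla\varphi_i,\chi(\xi)\rangle-\langle\nabla\varphi_k,\chi(\xi')\rangle|
&\le\lambda|\varphi_i(\xi)-\varphi_k(\xi)|+H\lambda\|\xi-\xi'\|\\
&\le\lambda|\varphi_i(\xi)-\varphi_k(\xi')|+2H\lambda\|\xi-\xi'\|.
\end{aligned}
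$$
Extend $b$ to $\mathbb R^m$ with the same Lipschitz constant, and truncate it at $\pm H\lambda$. The fields $(\chi^j,b^j)$ are tangent to all the hyperplanes, so they are admissible.

Suppose $\varphi_i^j$ has a finite limit $\varphi_i$. The construction shows that
$$
(v,\langle\nabla\varphi_i,v\rangle)\in V(\xi,\varphi_i(\xi))\qquad\text{for all }v\in V'(\xi).
$$
Thus the graph of $\varphi_i$ over each $M'$ has the required property.

A point $Z$ on none of these limit graphs stays at positive distance from all the hyperplanes. A bump function around $Z$ times any constant vector is then admissible, so $V(Z)=\mathbb R^m$. We take the set of these points as the last set of the cover.

**The case $p>1$.** Let $m=D+1$. Let $A_j$ be the union of $\mathbb R^m$ and the complex zero sets of the $P_i^j$, intersected with the closed ball of radius $6$ in $\mathbb C^m=\mathbb R^{2m}$. These sets belong to one semialgebraic family, so Theorem B.1 provides filtrations $A_j^k$.

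We first check that uniformly bounded, uniformly Lipschitz fields $\psi^j$ tangent to the strata restrict to an admissible sequence on $\mathbb B$. Inside the open ball, $A_j$ locally coincides with $\mathbb R^m$ at a dense set of real points. Likewise, it locally coincides with the complex graph $\{P_i^j=0\}$ at a dense set of points of that graph. By continuity, in the open ball, $\psi^j$ is real at real points and $dP_i^j\,\psi^j=0$ on $\{P_i^j=0\}$.

This gives (4) at zeros of $P_i^j$. At any other $Z\in\mathbb B$, apply Lemma B.2 to $P_i^j(Z+\cdot)$ with $v=\psi^j(Z)$. Its hypothesis holds at zeros within distance $1$ of $Z$ by tangency and Lipschitz continuity, and at the remaining zeros by boundedness. This proves (4).

The ball $\mathbb B$ is covered by the sets
$$
M_k=\{Z\in\mathbb B:\ \lim\nolimits_j\operatorname{dist}(Z,A_j^k)=0<\lim\nolimits_j\operatorname{dist}(Z,A_j^{k-1})\},
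$$
where the distance to the empty set is infinite. The set $M_0$ is finite, so it has no tangent directions.

Let $k\ge1$ and $Z\in M_k$. Choose $Z_j\in A_j^k$ tending to $Z$, and an orthonormal basis of the tangent space at $Z_j$. For each basis vector, apply Theorem B.1 to the field that equals this vector at $Z_j$ and vanishes on $A_j^{k-1}$. We obtain $k$ admissible sequences, whose limits at $Z$ span a $k$-dimensional space $Q\subseteq V(Z)$.

In a small fixed ball around $Z$, the set $A_j^k$ is a closed submanifold whose tangent spaces are spanned by these fields. Its tangent space at $\zeta$ therefore makes an angle $O(\|\zeta-Z\|)+o_j(1)$ with $Q$. Consequently, in a smaller fixed ball, $A_j^k$ is covered by disjoint graphs, contained in $A_j^k$, of $1$-Lipschitz maps from a fixed disc in $Z+Q$ to $Q^\perp$. The number of graphs is bounded, because each contributes an isolated point to the semialgebraic set $A_j^k\cap(Z+Q^\perp)$.

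Near $Z$, the set $M_k$ lies in the finitely many limit graphs. Those containing $Z$ are tangent to $Q$ at $Z$, by the angle estimate. The others are at positive distance from $Z$. So every tangent direction of $M_k$ at $Z$ lies in $Q$. $\square$

### B.4 Proof of Lemma 4.3

**Step 1: rescaling.** Suppose no constant works. Then for every $j$ there is an instance in which
$$
A:=\max_{s<t}\frac{E(s,t)}{(t-s)^\beta}>jB .
$$
The hypotheses are inherited by subintervals, so we may assume that the maximum is attained at $(0,K)$. By the Cauchy–Schwarz inequality,
$$
AK^\beta=E(0,K)\le\sum_tE(t,t+1)\le KB.
$$
Hence $K\to\infty$ as $j\to\infty$.

Let
$$
h=\max\Big\{AK^\beta,\ \frac{\|X_K-X_0\|^2}{K\eta}\Big\}.
$$
Replace $X$ by $(X-X_0)/\sqrt{hK\eta}$ and $Y$ by $(Y-Y_0)/h$, and transform the polynomials accordingly. Index time by the grid $\{0,1/K,\dots,1\}$. The rescaled sequence satisfies the same recursion with learning rate $1/K$. The tolerance on $|f_i-Y|$ is now at most $1/j$, and $\|e_t\|^2\le1/j$. Moreover $X_0=0$, $Y_0=0$, and
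$$
Y_t-Y_s+\frac{\|X_t-X_s\|^2}{2(t-s)}\le(t-s)^\beta\qquad(s<t). \tag{6}
$$
The number $Y_1+\|X_1\|^2/2$ is positive, and the larger of this number and $\|X_1\|^2$ equals $1$. Therefore $Y_1\ge-1/2$ and
$$
Y_1+\|X_1\|^2\ge\tfrac12 . \tag{7}
$$
By (6), we have $-3/2\le Y_t\le1$ and $\|X_t-X_s\|^2\le7(t-s)$. In particular, all points $(X_t,Y_s)$ lie in $\mathbb B$.

Write $(X^j,Y^j)$ for the $j$th rescaled sequence, extended to $[0,1]$ by rounding times down to the grid. From now on,
$$
Z_t=(X_t,Y_t)=\lim\nolimits_j(X^j_t,Y^j_t).
$$
The limit satisfies (6) and (7), and $X$ is continuous. Since $Y$ is bounded and $Y_t\le Y_s+(t-s)^\beta$, it has one-sided limits everywhere, with
$$
Y_{t-}\ge Y_t\ge Y_{t+}. \tag{8}
$$
In particular, $Y$ has at most countably many discontinuities.

**Step 2: a differential relation.** Let $r\in(0,1)$ be a continuity point of $Y$. We claim that, for every $(u,\theta)\in V(Z_r)$,
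$$
\langle u,X_t-X_r\rangle+\theta(t-r)=o(|t-r|)\qquad\text{as }t\to r. \tag{9}
$$

Take admissible fields $\psi^j$ with $\lim_j\psi^j(Z_r)=(u,\theta)$. Freeze their last argument, and write $\psi^j(\xi,Y_r)=(u^j(\xi),\theta^j(\xi))$. Let $[s,t]$ be an interval having $r$ as one endpoint, and put
$$
\tau=t-s,\qquad\omega=|Y_t-Y_s|+\tau^\beta .
$$
Below, $O(\cdot)$ hides only $\lambda$ and $\beta$, and $o_j(1)$ denotes a term with $\lim_j$ equal to zero.

For every grid time $\nu$ in the rounded interval, (6) gives $|Y^j_\nu-Y_r|\le\omega+o_j(1)$. Also $\|X_\nu^j-X_r\|\le\sqrt{7\tau}+o_j(1)$. For every index $i$ used at time $\nu$, condition (4) gives
$$
|\langle\nabla f_i^j(X^j_\nu),u^j(X^j_\nu)\rangle-\theta^j(X_\nu^j)|\le\lambda|f_i^j(X_\nu^j)-Y_r|\le\lambda\omega+o_j(1).
$$
These estimates are uniform in $\nu$. Taking convex combinations and summing over the steps yields
$$
\sum_\nu\langle u^j(X^j_\nu),X^j_{\nu+1/K}-X^j_\nu\rangle=-\theta\tau+O\big(\tau(\omega+\sqrt\tau)\big)+o_j(1). \tag{10}
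$$

We compare this sum with the single term $\langle u^j(X_s^j),X_t^j-X_s^j\rangle$. Bisect the grid interval repeatedly, as evenly as possible, leaving single steps unchanged, and stop when only single steps remain. Generation $k$ is a partition into at most $2^k$ intervals, each of length at most $\tau_k=4\tau2^{-k}$.

Splitting $[t_0,t_2]$ at $t_1$ changes the corresponding left-endpoint sum by
$$
\langle u^j(X^j_{t_1})-u^j(X^j_{t_0}),\,X^j_{t_2}-X^j_{t_1}\rangle .
$$
In absolute value, this is at most $\lambda/2$ times the sum of the two squared increments. By (6), the squared increments of generation $k$ sum to at most
$$
2\tau_k\sum_{[t',t'']}\big((t''-t')^\beta+Y^j_{t'}-Y^j_{t''}\big)\le2\tau_k\big(2^k\tau_k^\beta+|Y_s^j-Y_t^j|\big).
$$
Here we used that each summand is nonnegative and that the $Y$ terms telescope. Since $\beta>0$, the total over all generations is $O(\tau\omega)+o_j(1)$.

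Finally, replacing $u^j(X_s^j)$ by $u^j(X_r^j)$ costs at most $\lambda\|X_t^j-X_s^j\|^2=O(\tau\omega)+o_j(1)$. Passing to the limit in (10) gives
$$
\langle u,X_t-X_s\rangle+\theta\tau=O\big(\tau(\omega+\sqrt\tau)\big).
$$
Since $\omega\to0$ as $\tau\to0$, this proves (9).

**Step 3: contradiction.** Define
$$
\phi(t)=Y_t+2\langle X_1,X_t\rangle-\big(\|X_1\|^2+\tfrac14\big)t .
$$
Then $\phi(0)=0$, and $\phi(1)\ge1/4$ by (7). For $b\in(0,1/4)$, let $t_b=\sup\{t:\phi(t)\le b\}$. By (8), $\phi$ has no upward jumps, so $\phi(t_b)=b$. The map $b\mapsto t_b$ is therefore strictly increasing, with values in $(0,1)$.

Uncountably many of the $t_b$ are continuity points of $Y$ for which $Z_{t_b}$ lies in one and the same set $M$ of Lemma 4.2. Among these times, choose $r$ and a sequence $r_k\to r$ with $r_k\ne r$. Then $Z_{r_k}\to Z_r$, and
$$
\frac{\phi(r_k)-\phi(r)}{r_k-r}>0 . \tag{11}
$$

Let $v_k=(Z_{r_k}-Z_r)/(r_k-r)$. Suppose that $\|v_k\|\to\infty$ along a subsequence. By Lemma 4.2, we may assume that $v_k/\|v_k\|$ tends to a unit vector $(u,\theta)\in V(Z_r)$. Dividing (9) by $(r_k-r)\|v_k\|$ gives $\|u\|^2=0$. Then (9) gives $\theta=0$, which is impossible.

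So the $v_k$ are bounded, and a subsequence tends to some $(u,\theta)$. This vector is zero or a multiple of a tangent direction of $M$, so it lies in $V(Z_r)$. By (9), $\theta=-\|u\|^2$. The quotients in (11) therefore tend to
$$
-\|u\|^2+2\langle X_1,u\rangle-\|X_1\|^2-\tfrac14=-\|u-X_1\|^2-\tfrac14<0,
$$
a contradiction. This proves the bound on $E(s,t)$.

To obtain (5), choose $s<t$ attaining the diameter. Add the bounds for $[0,s]$, $[s,t]$ and $[t,K]$, omitting intervals of length zero. $\square$

### B.5 Proof of Lemma 4.4

We require $c_*\le1/(2C_1)$. Apply Lemma 4.1 with $U=W_s$. Each step from a point of $\mathcal N$ has length at most $C_1a/\Lambda$, and $C_1Ka\le1/2$. Hence the whole block stays in the interior of $\mathcal N$.

The average of $g_s,\dots,g_{s+K-1}$ has norm at most $\rho/(K\eta)$. By (3) and $C_1\Lambda^2\le1/(K\eta)$, every $g\in\mathcal G(W)$ with $W$ in the convex hull of the block satisfies
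$$
\|g\|\le G:=\frac{2\rho}{K\eta}+C_1\kappa\Lambda . \tag{12}
$$
Along a segment, $\mathcal L$ is Lipschitz, and its derivative agrees almost everywhere with that of an active piece. With $X_t=W_t$ and $Y_t=\mathcal L(W_t)$, it follows that
$$
E(t,t+1)\le\tfrac32\eta G^2\le\frac{12\rho^2}{K^2\eta}+3C_1^2\kappa^2a .
$$

For each pattern $S$, let $f_S$ be the linearization of $\mathcal L^S$ at $W_s$. If $S$ is active at an iterate $W_t$ of the block, Lemma 4.1 gives
$$
|f_S(W_t)-\mathcal L(W_t)|\le C_1\Lambda^2\rho^2,\qquad\|\nabla f_S-\nabla\mathcal L^S(W_t)\|\le C_1\Lambda^2\rho .
$$
Moreover,
$$
K\eta\,(C_1\Lambda^2\rho)^2\le C_1\Lambda^2\rho^2=C_1Ka\,\frac{\rho^2}{K\eta}.
$$
Thus Lemma 4.3 applies with $p=1$, with $N$ the number of patterns, and with
$$
B=\Big(C_1Ka+\frac{12}K\Big)\frac{\rho^2}{K\eta}+3C_1^2\kappa^2a .
$$
Choose $c_*$ and $K_0$ so that $3C_2(C_1c_*+12K_0^{\beta-1})\le1/4$. Then (5) gives the claim with $C_3=9C_1^2C_2$. $\square$

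### B.6 Proof of Theorem 4.5

Choose $\beta\in(0,1)$ with $(1+\beta)/(1-\beta)\le1+\alpha$. Decrease $c_*$, if necessary, so that $c_*\le1/\sqrt{8\Delta}$. Set
$$
R=R_0+1+\frac{2\sqrt\Delta}{\varepsilon},\qquad\Lambda=R^{L-1},\qquad a=\eta\Lambda^2 . \tag{13}
$$
Since $\eta=1/(T\varepsilon^2)$, we have $\varepsilon^{-2L}\le aT\le C_4\varepsilon^{-2L}$ for a constant $C_4$.

Let $K=\lfloor(c_*/a)^{1/(1+\beta)}\rfloor$. If the constant $C$ of the theorem is large enough, the condition on $T$ gives
$$
K\ge K_0,\qquad K^{1-\beta}\ge C_3C_4\kappa^2\varepsilon^{-2L}.
$$
Also $K\le1/a\le T$. Consider $m=\lfloor T/K\rfloor$ consecutive blocks of $K$ steps, with diameters $\rho_0,\dots,\rho_{m-1}$. Their error terms in Lemma 4.4 total at most
$$
C_3\kappa^2aTK^{\beta-1}\le1 .
$$

We claim that, for $k=0,\dots,m$,
$$
\mathcal L(W_{kK})+\sum_{b<k}\frac{\rho_b^2}{4K\eta}\le\Delta,\qquad\|W_{kK}\|\le R-1 . \tag{14}
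$$
This holds for $k=0$. If it holds for all smaller indices, Lemma 4.4 applies to the first $k$ blocks, and summing gives the first inequality. The second then follows from the Cauchy–Schwarz inequality:
$$
\|W_{kK}-W_0\|\le\sum_{b<k}\rho_b\le\sqrt{4kK\eta\Delta}\le\frac{2\sqrt\Delta}\varepsilon .
$$

Since $mK\ge T/2$, inequality (14) gives a block $b$ with
$$
\Big(\frac{\rho_b}{K\eta}\Big)^2\le\frac{4\Delta}{mK\eta}\le8\Delta\varepsilon^2 .
$$
Its diameter satisfies
$$
\rho_b\le K\eta\sqrt{8\Delta}\,\varepsilon\le\frac{\varepsilon}{\Lambda^2}\le\varepsilon^{2L-1}.
$$
The average of its gradients has norm at most $\rho_b/(K\eta)$, which proves the first claim at $t=bK$. If $\kappa=0$, then (12) gives $\|\nabla\mathcal L(W_{bK})\|\le2\rho_b/(K\eta)$, which proves the second. $\square$

### B.7 Proof of Theorem 4.6

Every branch and every $J_i$ is $C^1$ and piecewise polynomial. At each point it shares its value and derivative with one of its polynomial pieces. Composing these pieces gives a finite list of polynomials in $W$, of bounded number and degree. Whenever $S$ is active at $W$, one of them has value $\mathcal L(W)$ and gradient $\nabla\mathcal L^S(W)$ at $W$. So (1) has the form required by Lemma 4.3, with $Y_t=\mathcal L(W_t)$ and $e_t=0$.

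Choose $\beta\in(0,1)$ with $1/(1-\beta)\le1+\alpha$, and define $R,\Lambda,a$ by (13). Set
$$
B=\tfrac32C_1^2a,\qquad K=\Big\lfloor\frac{T\varepsilon\delta}{2\sqrt\Delta}\Big\rfloor,\qquad m=\lfloor T/K\rfloor .
$$
Recall that $a\le C_4\varepsilon^{-2L}/T$. For large enough $C$, the condition on $T$ gives $K\ge1$, $m\le4\sqrt\Delta/(\varepsilon\delta)$, and
$$
C_1a\le\tfrac12,\qquad3mC_2BT^\beta\le1 . \tag{15}
$$

We show by induction that $\mathcal L(W_t)\le\Delta$ and $\|W_t\|\le R-1$ for all $t\le T$. Suppose this holds for every $s<t$. By Lemma 4.1 with $U=W_s$, step $s$ stays in $\mathcal N$, where all active gradients have norm at most $C_1\Lambda$. Hence $E(s,s+1)\le B$. Lemma 4.3 and (15) give $E(0,t)\le1$. Therefore $\mathcal L(W_t)\le\Delta$ and
$$
\|W_t-W_0\|^2\le2\eta t\Delta\le\frac{2\Delta}{\varepsilon^2},
$$
which completes the induction.

Now apply (5) to $m$ consecutive blocks of $K$ steps, and sum. By (15),
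$$
\sum_{b<m}\frac{\rho_b^2}{2K\eta}\le\Delta .
$$
Since $mK\ge T/2$, some block satisfies $\rho_b/(K\eta)\le2\sqrt\Delta\,\varepsilon$. Its diameter is at most $2K\eta\sqrt\Delta\,\varepsilon\le\delta$. Averaging its gradients proves the theorem. $\square$

### B.8 Proof of Lemma 4.8

In both proofs, stationarity is certified by an average of vectors $g_t$ with $t<mK$. It suffices to show that these are Clarke subgradients for almost every $W_0$.

Two locally Lipschitz functions have equal gradients almost everywhere on the set where they agree. So, outside a null set $\Omega_0$, the loss is differentiable and $\mathcal G(W)=\{\nabla\mathcal L(W)\}$.

Let $\Phi_S(W)=W-\eta\nabla\mathcal L^S(W)$, and let $O_S$ be the open set on which $\Phi_S$ is locally bi-Lipschitz. In both proofs $C_1\eta\Lambda^2\le1/2$. Hence Lemma 4.1 shows that $W_t\in O_S$ whenever $t<mK$ and $S$ is active at $W_t$. The sets
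$$
\Omega_{k+1}=\Omega_0\cup\bigcup_S\big(O_S\cap\Phi_S^{-1}(\Omega_k)\big)
$$
are null. If $W_0\notin\Omega_T$, induction gives $W_t\notin\Omega_{T-t}$ for all $t<mK$. Therefore $g_t=\nabla\mathcal L(W_t)\in\partial\mathcal L(W_t)$ for these $t$. $\square$
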